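# Feedback Capacity and Level Sets of the ARMA Noise Filter: Sharp Converses and Exact Worst-Case Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Zhu bounded the feedback capacity of autoregressive moving-average (ARMA) Gaussian channels from below by placing all eigenvalues of a plant on one real level set of the noise filter. In this paper, we ask how large the capacity can be when their bound is at most $R$, and we answer exactly for every $R$. The worst case is $R$ plus the feedback capacity of a first-order moving-average channel. It behaves like $(4R)^{1/3}$ at low rates and like $2R+\log 2$ at high rates. We also show that complex levels give achievable rates, and we find the exact worst case of this improved bound. It is always within a factor $3.3829\ldots$ of capacity, and the constant is optimal.

## I. Introduction

The feedback capacity $C_{\mathrm f}$ of a colored Gaussian channel is known through several optimization problems. In [2], Cover and Pombra expressed it as a limit of matrix programs. In [3], Kim reduced the limit to a variational problem over stationary inputs. For ARMA noises, Liu and Han [5] derived a system of polynomial equations, while Gattami [6] and Sabag *et al.* [7] derived convex programs. In [8], Derpich and Østergaard found a gap in Kim's removal of the feedback-independent part of the input. The gap was closed by Fay and Sabag [9] and by Su *et al.* [10]. In [11], Su and Han described capacity-achieving Schalkwijk–Kailath schemes through Hermite interpolation.

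A parallel line of work seeks explicit rates. Butman [12] and Elia [13] obtained them from plants with one unstable eigenvalue. Such plants are optimal for first-order noises [3], [4], but not for all second-order noises [4], [14]. In [1], Fang and Zhu allowed any number of eigenvalues, provided that the noise filter takes the same real value at all of them. Their bound requires a search over just one real parameter, and they verified that it is tight for two families of noises.

This paper asks whether the bound of [1] also controls the capacity from above. That is, *how much can be lost by confining the eigenvalues to one level set?* It is not evident that any guarantee is independent of the noise order, and none is if the plant dimension is bounded (Example 2). Our starting point is that the rate of a level set is the Nevanlinna counting function of the noise filter. The question thereby becomes an extremal problem in value distribution, which we solve for both real and complex levels (Theorem 3).

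The closest earlier guarantees compare $C_{\mathrm f}$ with the capacity without feedback. They are the factor-of-two bound of Pinsker and Ebert and the half-bit bound (see [2] for both), with the refinements in [15]. The results of [5]–[11] evaluate $C_{\mathrm f}$ one channel at a time. To our knowledge, no upper bound on $C_{\mathrm f}$ in terms of the bound of [1] was known.

Section II collects the background. Section III proves achievability, two converses, and their sharpness. Section IV concludes.

## II. Preliminaries

Logarithms are natural. We write $\mathbb D$ for the open unit disc, $\langle g\rangle$ for the mean of $g$ over the unit circle, and $\|g\|^2=\langle|g|^2\rangle$. Let $\mathcal H^2$ be the Hardy space, and let $\mathcal A$ be the set of functions holomorphic near $\overline{\mathbb D}$. A holomorphic function is called *real* if its Taylor coefficients are real. Standard facts on outer functions can be found in [16].

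### A. Feedback Capacity

The noise is generated from white Gaussian noise of variance $\sigma^2$ by a real, rational, stable, minimum-phase filter $F(z)$ with $F(\infty)=1$. We assume that it is not white, and put
$$H(w)=\sigma F(1/w).$$
Thus $H\in\mathcal A$ is real, nonconstant and zero-free on $\overline{\mathbb D}$, with $H(0)>0$. For a power constraint $P>0$, Kim's formula [3, Theorem 3.2] reads
$$C_{\mathrm f}=\sup_{X,V}\ \tfrac12\big\langle\log(|H+X|^2+V)\big\rangle-\log H(0).\tag{1}$$
The supremum is over real $X\in\mathcal H^2$ with $X(0)=0$ and even spectra $V\ge0$ such that $\langle|X|^2+V\rangle\le P$. The feedback filter is $X/H$. Since we retain $V$, the issue raised in [8] plays no role.

### B. Counting Functions and Level-Set Bounds

For $g\in\mathcal A$ with $g(0)\neq0$, define
$$J(g)=\sum_{b\in\mathbb D:\,g(b)=0}\log\frac1{|b|}=\langle\log|g|\rangle-\log|g(0)|.\tag{2}$$
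Zeros are counted with multiplicity, and the second equality is Jensen's formula. By Hurwitz's theorem, $J$ is continuous under uniform convergence near $\overline{\mathbb D}$.

The Nevanlinna counting function of $H$ is
$$N(c)=J(H-c),\qquad N(H(0))=\infty .$$
It is continuous from $\mathbb C$ to $[0,\infty]$ and vanishes near $0$. For $\mathbb K=\mathbb R$ or $\mathbb C$, define
$$L_{\mathbb K}=\sup\big\{N(c):\ c\in\mathbb K,\ |c|^2\big(e^{2N(c)}-1\big)\le P\big\}.\tag{3}$$
We call the levels $c$ in (3) *admissible*. Since $N$ takes arbitrarily small positive values on $(0,H(0))$, we have $L_{\mathbb K}>0$.

In this notation, the bound of [1, Theorem 3 and Corollary 1] is the largest value of $R=\log|\lambda_1\cdots\lambda_n|$ over distinct $\lambda_\ell$ outside the unit circle, with real product, such that
$$H(1/\lambda_1)=\cdots=H(1/\lambda_n)=c\in\mathbb R,\qquad c^2(e^{2R}-1)=P.\tag{4}$$
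One may also apply (4) with a smaller power. The best rate obtainable in this way is $L_{\mathbb R}$.

**Proposition 1.**

1. $L_{\mathbb R}$ is the supremum of the bound of [1] over all powers $P'\le P$.
2. Let $R>0$ and $r=\sqrt{P/(e^{2R}-1)}$. Then $L_{\mathbb K}\le R$ if and only if $N(c)\le R$ for all $c\in\mathbb K$ with $|c|\le r$.

*Proof.* We use repeatedly that $N$ takes every value in $[0,N(c)]$ on the segment $[0,c]$.

A solution of (4) with power $P'\le P$ has $N(c)\ge R$. Hence some $c'\in[0,c]$ has $N(c')=R$, and this level is admissible. Conversely, let $c$ be real and admissible, and let $0<R'<N(c)$. Choose $c'\in[0,c]$ with $N(c')=R'$. For all but finitely many $R'$, the roots of $H=c'$ in $\mathbb D$ are simple. Their reciprocals then solve (4) with a power at most $P$. This proves part 1.

For part 2, every admissible $c$ with $|c|>r$ has $N(c)<R$, which gives sufficiency. Now suppose that $N(c)>R$ for some $|c|\le r$. By continuity we may assume $|c|<r$. For $R'$ slightly larger than $R$, a point of $[0,c]$ where $N=R'$ is admissible. Hence $L_{\mathbb K}>R$. ∎

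## III. Worst-Case Gaps for ARMA Gaussian Noises

We first show that complex levels are achievable. We then bound the capacity when $N$ is small on an interval or on a disc, and construct noises that approach both bounds.

### A. Lower Bounds from Complex Levels

**Proposition 2.** Let $X\in\mathcal A$, not necessarily real, satisfy $X(0)=0$ and $\|X\|^2\le P$. Then $C_{\mathrm f}\ge J(H+X)$. Consequently,
$$L_{\mathbb R}\le L_{\mathbb C}\le C_{\mathrm f}.$$

*Proof.* Write $X=X_1+iX_2$ with $X_1,X_2$ real, and use the pair $(X_1,|X_2|^2)$ in (1). Its power is $\|X\|^2$. On the circle, $|H+X_1|^2+|X_2|^2$ is the average of the values of $|H+X|^2$ at $w$ and $\bar w$. Concavity of the logarithm and (2) give the first claim.

Given an admissible $c$, let $\Theta$ be the Blaschke product of the zeros of $H-c$ in $\mathbb D$, normalized so that $\Theta(0)=e^{-N(c)}$. Set $X=c(\Theta/\Theta(0)-1)$. Then $\|X\|^2=|c|^2(e^{2N(c)}-1)\le P$. Moreover, $\Theta$ divides $H+X$, so $J(H+X)\ge N(c)$. ∎

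This proof does not rely on the block-diagram transformations of [1].

### B. A Converse from Real Levels

**Theorem 1.** Let $r>0$, and suppose that $N(c)\le R<\infty$ for all $c\in[-r,r]$. Then
$$C_{\mathrm f}\le R+\log\frac1a,$$
where $a$ is the unique root in $(0,1)$ of
$$\frac{(1-a)^3(1+a)}{4a^2}=\frac P{r^2}.\tag{5}$$

By [4], $\log(1/a)$ is the feedback capacity for the moving-average (MA) filter $\frac r2(1+w)$. The proof is a duality argument, as in [3], built around the optimal input for that channel. Here the dual certificate must serve all noise filters at once, and it consists of two logarithmic potentials.

*Proof.* Replacing $(H,P)$ by $(H/r,P/r^2)$, we may take $r=1$. Since $N(H(0))=\infty$, we then have $H(0)>1$.

*Step 1: Three identities.* Put
$$d=1+a+a^2,\quad \kappa=\frac{(1+a)(1-a)^2}{2a},\quad \alpha=\frac{2a(1+a)}d,\quad\beta=\frac{2a^2}d,\quad \nu=\frac\alpha\kappa,$$
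and
$$\xi(u)=\frac{\kappa u}{1+au^2}.$$
Then $\|\xi\|^2=\kappa^2/(1-a^2)=P$, and direct expansion gives
$$\frac{u+u^{-1}}2+\xi(u)=\frac{(u^2+a)(1+a^2u^2)}{2au(1+au^2)}.\tag{6}$$
For $u=e^{i\theta}$ and $f=\cos\theta$, partial fractions yield
$$\frac1{f+\xi(u)}=\frac{\alpha u}{u^2+a}+\frac{\beta u}{1+a^2u^2}=\nu\,\overline{\xi(u)}+\frac{\beta u}{1+a^2u^2}.\tag{7}$$

Let $\tau$ be the law of $t=(2\sqrt a/\kappa)\cos\varphi$, where $\varphi\in[0,\pi]$ has the probability density
$$\frac2\pi\,\frac{(1-a)\sin^2\varphi}{|1+ae^{2i\varphi}|^2}=\frac2\pi\sin\varphi\sum_{j\ge0}(-a)^j\sin\big((2j+1)\varphi\big).$$
For $|u|\le1$ and $\zeta=\sqrt a\,u$, we have
$$1-t\xi(u)=\frac{1-2\zeta\cos\varphi+\zeta^2}{1+\zeta^2}\neq0,\qquad
\frac{\xi(u)}{1-t\xi(u)}=\kappa u\sum_{n\ge0}\zeta^n\frac{\sin((n+1)\varphi)}{\sin\varphi}.$$
Orthogonality of the sines therefore gives
$$\int\frac{\xi(u)}{1-t\xi(u)}\,d\tau(t)=\frac{\kappa u}{1+a^2u^2}.\tag{8}$$

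*Step 2: A concave Lagrangian.* For numbers $X\in\mathbb C$ and $V\ge0$, write $x=\operatorname{Re}X$ and $p=|X|^2+V$. Define
$$s(x,p)=\frac\beta\kappa\int\frac{\log(1-2tx+t^2p)+2tx}{2t^2}\,d\tau(t).$$
The integrand extends smoothly to $t=0$, is at most $p/2$, and is concave in $(x,p)$ on the convex set $\{p\ge x^2\}$. For $z\in\mathbb C$, let
$$\Lambda_z(X,V)=\tfrac12\log(|z+X|^2+V)+s(x,p)-\tfrac\nu2p .$$
For real $z=f$, the first term equals $\frac12\log(f^2+2fx+p)$. Hence $\Lambda_f$ is a concave function of $(x,p)$.

Fix $f=\cos\theta$ with $0<\theta<\pi$. By (7) and (8), the Wirtinger derivative
$$2\,\partial_X\Lambda_f(X,0)=\frac1{f+X}-\frac\beta\kappa\int\frac X{1-tX}\,d\tau(t)-\nu\bar X$$
vanishes at $X=\xi(e^{i\theta})$. This point has positive imaginary part, so $X\mapsto(\operatorname{Re}X,|X|^2)$ is a local diffeomorphism there. It thus gives an interior critical point of a concave function, and
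$$\Lambda_f(X,V)\le M(f):=\Lambda_f(\xi(e^{i\theta}),0)\qquad\text{for all }X,V.\tag{9}$$
By continuity, (9) also holds at $f=\pm1$.

*Step 3: The maximum is a potential.* Stationarity and (7) give
$$M'(f)=\operatorname{Re}\frac1{f+\xi(e^{i\theta})}=\frac{\alpha(1+a)f}{(1-a)^2+4af^2}+\frac{\beta(1+a^2)f}{(1-a^2)^2+4a^2f^2}.\tag{10}$$
Write $z=(u+u^{-1})/2$ with $0<|u|\le1$. For $0<b<1$, define
$$U_b(z)=\int_0^{2\pi}\log|z-\cos\varphi|\,\frac{1-b^2}{|1+be^{2i\varphi}|^2}\,\frac{d\varphi}{2\pi}=\log\left|\frac{1+bu^2}{2u}\right|.\tag{11}$$
The second equality follows from the series
$$\log|z-\cos\varphi|=-\log|2u|-2\operatorname{Re}\sum_{n\ge1}\frac{u^n\cos n\varphi}n$$
and the Fourier series of the Poisson kernel. On $[-1,1]$, (11) becomes
$$U_b(f)=\tfrac12\log\big((1-b)^2+4bf^2\big)-\log2 .$$
Now set
$$U=\frac{(1+a)^2}{2d}\,U_a+\frac{1+a^2}{2d}\,U_{a^2}.$$
The two weights sum to one. Hence $U(z)=\int\log|z-c|\,d\mu(c)$ for a probability measure $\mu$ on $[-1,1]$.

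By (10), $M-U$ is constant on $[-1,1]$. To find the constant, average over $\theta$. The mean of $U(\cos\theta)$ is $-\log2$, and by (6) the mean of $\log|f+\xi|$ is $-\log(2a)$. The mean of $s$ along $\xi$ is zero, because $\xi(0)=0$ and $1-t\xi$ has no zeros in $\overline{\mathbb D}$. Thus $M=U-\log a-\nu P/2$, and (9) becomes
$$\tfrac12\log(|z+X|^2+V)\le U(z)+\log\frac1a+\frac\nu2(p-P)-s(x,p)\tag{12}$$
for $z\in[-1,1]$.

For fixed $X$ and $V$, the function $\frac12\log(|z+X|^2+V)-U(z)$ is upper semicontinuous, is subharmonic off $[-1,1]$, and tends to $0$ at infinity. It therefore extends subharmonically to $\infty$. By the maximum principle on the sphere, (12) holds for every $z\in\mathbb C$.

*Step 4: Integration.* Let $(X,V)$ be feasible in (1). Apply (12) at almost every point of the circle with $z=H(w)$, and take means. Since $X(0)=0$, we have $\langle x\rangle=0$ and
$$\big\langle\log(1-2tx+t^2p)\big\rangle\ge\big\langle\log|1-tX|^2\big\rangle\ge0 .$$
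The upper bound $p/2$ on the integrand justifies Fubini's theorem, so $\langle s\rangle\ge0$. Also $\langle p\rangle\le P$. By (2),
$$\langle U(H)\rangle=U(H(0))+\int N\,d\mu\le U(H(0))+R .$$
Finally, $H(0)=(u+u^{-1})/2$ for some $u\in(0,1)$, so (11) gives $U(H(0))\le\log H(0)$. The objective in (1) is therefore at most $R+\log(1/a)$. ∎

### C. A Converse from Complex Levels

Complex levels are tied to water-filling. Let
$$T(r)=\big\langle\log^+(r/|H|)\big\rangle$$
be the capacity without feedback at water level $r^2$.

**Observation 1.** For $0<r<H(0)$, the mean of $N$ over the circle $|c|=r$ equals $T(r)$.

*Proof.* This is Cartan's identity [17]. Average (2) over $|c|=r$, using that the mean of $\log|z-c|$ is $\log\max(|z|,r)$ and that $\langle\log|H|\rangle=\log H(0)$. ∎

For $\Gamma>R>0$, define
$$\Pi(\Gamma,R)=(e^{2\Gamma}-1)\,\frac{\sinh^2\frac{\Gamma-R}2}{\sinh^2\frac{\Gamma+R}2}
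=\frac{1-a^2}{a^2}\left(\frac{m-a}{1-ma}\right)^2,\tag{13}$$
where $a=e^{-\Gamma}$ and $m=e^{-R}$. As a function of $\Gamma\in(R,\infty)$, it increases strictly from $0$ to $\infty$.

**Theorem 2.** Let $r,R>0$, and suppose that $T(r)\le R$. Then $C_{\mathrm f}$ is at most the root $\Gamma>R$ of $\Pi(\Gamma,R)=P/r^2$.

*Proof.* Again take $r=1$. Let $(X,V)$ be feasible in (1) with objective value $\Gamma>R$, and put $a=e^{-\Gamma}$ and $m=e^{-R}$. It suffices to show that $\Pi(\Gamma,R)\le P$. All outer functions below are positive at $0$.

Let $G$ be outer with $|G|=e^{R-T(1)}\max(|H|,1)$ on the circle. Then $G(0)=e^RH(0)$. Put
$$K=H/G,\qquad X_0=X/G,\qquad V_0=V/|G|^2 .$$
We have $K(0)=m$, $|K|<1$ in $\mathbb D$, and $\langle|X_0|^2+V_0\rangle\le P$.

Let $Q\in\mathcal H^2$ be outer with $|Q|^2=|K+X_0|^2+V_0$, so that $Q(0)=m/a$. The function $\Theta=(K+X_0)/Q$ is holomorphic and bounded by $1$, with $\Theta(0)=a$. On the circle,
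$$X_0\bar\Theta+\frac{V_0}{\bar Q}=Q-K\bar\Theta,\qquad|\Theta|^2+\frac{V_0}{|Q|^2}=1 .$$
Take the mean of the first identity. Since $\langle X_0\rangle=0$, we may replace $\bar\Theta$ by $\bar\Theta-a$ on its left side. The second identity gives $\langle|\Theta-a|^2+V_0/|Q|^2\rangle=1-a^2$. The Cauchy–Schwarz inequality therefore yields
$$\sqrt{P(1-a^2)}\ge\frac ma-\operatorname{Re}\langle K\bar\Theta\rangle.\tag{14}$$

Next, for $|z|<1$ and $|\eta|\le1$,
$$\operatorname{Re}(z\bar\eta)+\operatorname{Re}\frac{(z-\eta)^2}{1-z\eta}\le1.\tag{15}$$
Indeed, the left side is harmonic in $\eta$, and for $|\eta|=1$ it equals
$$1-\frac{(1-|z|^2)\,|1-\eta^2|^2}{2|1-z\eta|^2}.$$
Substitute $z=K(w)$ and $\eta=\Theta(w)$ in (15), and average over circles whose radii tend to $1$. The second term is harmonic in $w$, so
$$\operatorname{Re}\langle K\bar\Theta\rangle\le1-\frac{(m-a)^2}{1-ma}.$$
Combining this with (14) gives
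$$\sqrt{P(1-a^2)}\ge\frac{(m-a)(1-a^2)}{a(1-ma)},$$
which is $P\ge\Pi(\Gamma,R)$. ∎

### D. The Exact Worst Cases

The extremal configurations are quotients $A/D$ with zeros and poles in the disc, so they are not valid noise filters. A covering map converts them into minimum-phase MA filters.

**Proposition 3.** Let $A,D,X\in\mathcal A$ be real, with $A(0)>0$, $D(0)=X(0)=0$ and $\|X\|^2\le P$. For every $\delta>0$, there is a nonconstant real polynomial $H$, zero-free on $\overline{\mathbb D}$ and with $H(0)>1$, such that
$$N(c)\le J(A-cD)+\delta\quad(|c|\le1),\qquad C_{\mathrm f}\ge J(A+DX)-\delta .$$

*Proof.* Replace $D$ by $D+\epsilon$ and $X$ by $(1-\epsilon)X+\epsilon\sqrt P\,w$, which preserves $\|X\|^2\le P$. For small $\epsilon>0$, the values of $J$ in the statement change by less than $\delta/3$, uniformly in $|c|\le1$ by compactness. Also $A(0)/D(0)>1$. Excluding finitely many $\epsilon$, we may assume that $DX$ does not vanish at any zero of $A$ in $\mathbb D$.

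Let $Z$ be the set of zeros of $AD$ in $\mathbb D$. It is finite, is symmetric under conjugation, and omits $0$. Moreover, $A+DX$ has no zero in $Z$. Let $\omega:\mathbb D\to\mathbb D\setminus Z$ be the universal covering map with $\omega(0)=0$ and $\omega'(0)>0$. By uniqueness, $\omega$ is real.

Myrberg's theorem [18, Chapter XI] states that the Green function of the covered domain, with pole at $\omega(0)$, equals $\sum_{\omega(w)=b}\log(1/|w|)$ at the point $b$. Removing finitely many points does not change a Green function. Hence
$$\sum_{\omega(w)=b}\log\frac1{|w|}=\log\frac1{|b|},\qquad b\in\mathbb D\setminus(Z\cup\{0\}).$$
Put $\omega_\rho(w)=\omega(\rho w)$ for $0<\rho<1$. Since $\omega$ is locally injective, every $g\in\mathcal A$ with $g(0)\ne0$ satisfies
$$J(g\circ\omega_\rho)=\sum_{g(b)=0}\ \sum_{\omega(w)=b}\log^+\frac\rho{|w|}\le J(g).\tag{16}$$
If $g$ has no zero in $Z$, the left side tends to $J(g)$ as $\rho\uparrow1$, by monotone convergence.

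Set $H_\rho=(A/D)\circ\omega_\rho$ and $X_\rho=X\circ\omega_\rho$. Both are real members of $\mathcal A$, and $H_\rho$ is zero-free on $\overline{\mathbb D}$. Littlewood's subordination theorem [16] gives $\|X_\rho\|\le\|X\|$. By (16), for $|c|\le 1$ and $\rho$ near $1$,
$$J(H_\rho-c)\le J(A-cD),\qquad J(H_\rho+X_\rho)\ge J(A+DX)-\delta/3 .$$
Finally, approximate $H_\rho$ uniformly near $\overline{\mathbb D}$ by a nonconstant real polynomial $H$. Continuity of $J$ and Proposition 2 complete the proof. ∎

We can now answer the question of Section I. For $R>0$, define $\Psi(R)$ and $\Phi(R)$ by
$$\Psi(R)=R+\log\frac1a,\qquad(1-a)^3(1+a)=4a^2(e^{2R}-1),\quad 0<a<1,\tag{17}$$
and
$$\Pi(\Phi(R),R)=e^{2R}-1,\qquad\Phi(R)>R.\tag{18}$$
Both functions are continuous.

**Theorem 3.** Every ARMA Gaussian channel satisfies, at every power,
$$L_{\mathbb R}\le C_{\mathrm f}\le\Psi(L_{\mathbb R}),\qquad L_{\mathbb C}\le C_{\mathrm f}\le\Phi(L_{\mathbb C}).$$
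Both upper bounds are optimal at every rate. That is, for each $R>0$,
$$\sup\{C_{\mathrm f}:L_{\mathbb R}\le R\}=\Psi(R),\qquad\sup\{C_{\mathrm f}:L_{\mathbb C}\le R\}=\Phi(R),$$
where the suprema are over all noises and powers. They are unchanged if only MA noises are allowed.

*Proof.* Let $r^2=P/(e^{2R}-1)$. If $L_{\mathbb R}\le R$, then Proposition 1 and Theorem 1 give $C_{\mathrm f}\le\Psi(R)$. If $L_{\mathbb C}\le R$, then $N\le R$ on $|c|\le r$, and in particular $r<H(0)$. Observation 1 and Theorem 2 then give $C_{\mathrm f}\le\Phi(R)$. The lower bounds are in Proposition 2.

For sharpness, fix $0<R'<R$, and put $m=e^{-R'}$ and $P=e^{2R'}-1$. Then $r<1$. By Proposition 1, we have $L_{\mathbb K}\le R$ whenever $N(c)\le R$ for all $c\in\mathbb K$ with $|c|\le1$.

*Real levels.* Take $a$ from (17) at rate $R'$, and take $\xi$ as in the proof of Theorem 1. Let
$$A=\tfrac12(m+w)(1+w^2),\qquad D=(m+w)w,\qquad X=\xi .$$
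For $c\in[-1,1]$, the zeros of $1-2cw+w^2$ lie on the unit circle, so $J(A-cD)=R'$. By (6), the zeros of $A+DX$ in $\mathbb D$ are $-m$ and $\pm i\sqrt a$. Hence $J(A+DX)=\Psi(R')$.

*Complex levels.* Put $a=e^{-\Phi(R')}$ and $c_0=(m-a)/(1-ma)$. For an integer $k\ge2$, let
$$A=\frac{m+w^k}{1+mw^k},\qquad D=w,\qquad X=\frac{c_0(1-a^2)}a\,\frac{w^{k-1}}{1+aw^k}.$$
By (13) and (18), $\|X\|^2=P$. At the $k$ roots of $w^k=-a$, we have $A=c_0$ and $DX=-c_0$. Hence $J(A+DX)\ge\Phi(R')$.

The function $A$ is unimodular on the circle and invariant under rotation by $k$th roots of unity. Averaging (2) over these rotations gives, for $|c|\le1$,
$$J(A-cD)=R'+\frac1k\big\langle\log|A^k-c^kw^k|\big\rangle\le R'+\frac{\log2}k .$$
The right side is less than $R$ for large $k$.

In each case, apply Proposition 3 with small $\delta$. Then let $\delta\to0$ and $R'\uparrow R$. ∎

**Corollary 1.** Every ARMA Gaussian channel satisfies
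$$C_{\mathrm f}\le2L_{\mathbb R}+\tfrac12\log\tfrac{16}3 .$$
Moreover, $\Psi(R)\sim(4R)^{1/3}$ as $R\to0$, and $\Psi(R)=2R+\log2+o(1)$ as $R\to\infty$. In particular, $C_{\mathrm f}/L_{\mathbb R}$ is unbounded.

*Proof.* By (17),
$$4e^{-2(\Psi(R)-2R)}=4a^2e^{2R}=1-2a+4a^2+a^3(2-a).$$
This is at least $3/4$, and it tends to $1$ as $R\to\infty$, since then $a\to0$. As $R\to0$, we have $a\to1$ and $(1-a)^3\sim4R$. ∎

**Corollary 2.** Let $k_0=3.3829\ldots$ be the root greater than $1$ of $k(k-1)^2=(k+1)^2$. Every ARMA Gaussian channel satisfies
$$C_{\mathrm f}<k_0L_{\mathbb C},$$
and no smaller constant is valid. Moreover, $\Phi(R)=2R+o(1)$ as $R\to\infty$.

*Proof.* For $k>1$,
$$\frac{\Pi(kR,R)}{e^{2R}-1}=e^{(k-3)R}\,\frac{\sinh kR}{\sinh R}\left(\frac{1-e^{-(k-1)R}}{1-e^{-(k+1)R}}\right)^2>e^{(k-3)R}\,\frac{k(k-1)^2}{(k+1)^2},$$
by convexity of $\sinh t$ and concavity of $1-e^{-t}$ on $t\ge0$. At $k=k_0>3$, the right side exceeds $1$. Hence $\Phi(R)<k_0R$.

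As $R\to0$, the left side tends to $k(k-1)^2/(k+1)^2$, which is less than $1$ for $1<k<k_0$. Thus $\Phi(R)/R\to k_0$, and optimality follows from Theorem 3. The last claim holds because $\Pi(2R+h,R)/(e^{2R}-1)\to e^{2h}$ as $R\to\infty$, for each fixed $h$. ∎

Since feedback at most doubles capacity [2], Corollary 1 shows that the bound of [1] can be an arbitrarily small fraction even of the capacity without feedback. Corollary 2 shows that the restriction to real levels is the only cause of this failure. The effect appears already for second-order noises.

**Example 1.** For $0<\rho<1$, consider the ARMA(2,2) filter
$$H(w)=\frac{1+\rho^2w^2}{(1+\rho w)^2}=\frac{1+\zeta^2}2,\qquad\zeta=\frac{1-\rho w}{1+\rho w}.$$
Since $\operatorname{Re}\zeta>0$ in $\mathbb D$, the filter omits $(-\infty,\frac12]$. Hence $L_{\mathbb R}\le\frac12\log(1+4P)$. On the other hand, $\zeta=\epsilon+i$ with $\epsilon>0$ corresponds to the level $c=i\epsilon+\epsilon^2/2$, for which
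$$N(c)=\log^+\left(\rho\sqrt{\frac{2+2\epsilon+\epsilon^2}{2-2\epsilon+\epsilon^2}}\right).$$
For $\rho=0.999$, $\epsilon=0.1$ and $P=0.0022$, this level is admissible. We obtain $L_{\mathbb R}\le0.0044$, whereas $L_{\mathbb C}\ge0.098$.

The next example shows that the unrestricted plant dimension of [1] is essential to Theorem 3.

**Example 2.** Fix $n$ and $P$, and let $R_0=\frac12\log(1+P)$ and $H(w)=(1+w^k/2)^j$. A solution of (4) with at most $n$ eigenvalues and rate at least $R_0$ has some $|\lambda_\ell|\ge e^{R_0/n}$. For fixed $j$, its level therefore tends to $1$ as $k\to\infty$, so its rate is at most $R_0+o(1)$. However, choosing $X=0$ and $V=P$ in (1) gives
$$C_{\mathrm f}\ge\tfrac12\big\langle\log(1+P|1+w/2|^{-2j})\big\rangle .$$
The right side is independent of $k$ and tends to infinity with $j$. Thus the bound with at most $n$ eigenvalues can stay bounded while the capacity diverges.

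## IV. Conclusion

We have determined the largest feedback capacity compatible with a given value of the Fang–Zhu bound, and with a given value of its extension to complex levels. In the worst case, a single level set retains asymptotically half of the capacity at high rates. At low rates, real levels obey a cube-root law, while complex levels retain a fixed fraction of the capacity.

Our extremal constructions use noises of growing order, and the exact worst case at a fixed order remains open. In addition, the complex-level rates were obtained through (1) with an independent input component. It would be useful to realize them by a recursive code written directly in terms of the level set.

## References

[1] S. Fang and Q. Zhu, "Feedback capacity and a variant of the Kalman filter with ARMA Gaussian noises: Explicit bounds and feedback coding design," arXiv:2001.03108.

[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

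[3] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] Y.-H. Kim, "Feedback capacity of the first-order moving average Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] T. Liu and G. Han, "Feedback capacity of stationary Gaussian channels further examined," arXiv:1702.03059.

[6] A. Gattami, "Feedback capacity of Gaussian channels revisited," arXiv:1511.06866.

[7] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994.

[8] M. S. Derpich and J. Østergaard, "Comments on 'Feedback capacity of stationary Gaussian channels'," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[9] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069.

[10] J. Su, Y. Xu, and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977.

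[11] J. Su and G. Han, "Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach," arXiv:2612.26803.

[12] S. Butman, "Linear feedback rate bounds for regressive channels," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[13] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] J. Su, G. Han, and S. Shamai, "Second-order Schalkwijk–Kailath coding for autoregressive Gaussian channels," arXiv:2601.09329.

[15] H. W. Chen and K. Yanagi, "Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[16] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[17] W. K. Hayman, *Meromorphic Functions*. Clarendon Press, 1964.

[18] M. Tsuji, *Potential Theory in Modern Function Theory*. Maruzen, 1959.
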